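# Momentum SRG: Simple and Optimal Variance Reduction for Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The fastest known algorithms for finding a second-order stationary point of a nonconvex finite sum call a negative curvature search subroutine. Simple variance-reduced methods avoid this subroutine, but their guarantees are polynomially worse. We remove this gap. A stochastic recursive gradient (SRG) method with clipped Nesterov momentum and a small Gaussian perturbation outputs an $\epsilon$-second-order stationary point using

$$\widetilde O\big(n+\min\{n^{1/2}/\epsilon^{2},\ n^{3/4}/\epsilon^{1.75}\}\big)$$

stochastic gradients. This matches the lower bounds under averaged smoothness. The method has one loop and constant parameters. It never restarts its momentum, evaluates a function value, or tests whether it is near a saddle point. A small variant has the same guarantee with no assumption on the Hessians of the individual functions.

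## 1 Introduction

In many nonconvex learning problems, the obstacles to local search are saddle points rather than bad local minima. The natural goal is then an approximate second-order stationary point, where the gradient is small and the Hessian has no very negative eigenvalue (Nesterov and Polyak, 2006).

One can reach such a point by alternating between a gradient method and an eigenvector computation (Agarwal et al., 2017; Carmon et al., 2018; Allen-Zhu and Li, 2018). Ge, Li, Wang and Wang (2019) asked how little a convex optimization algorithm must be changed to obtain the same guarantee. For a finite sum $f=\frac1n\sum_i f_i$, their Stabilized SVRG needs no eigenvector computation and uses $\widetilde O(n^{2/3}/\epsilon^2+n/\epsilon^{1.5})$ stochastic gradients. SSRGD (Li, 2019) improved the first term to $n^{1/2}/\epsilon^2$.

The best possible complexity is now known. Q. Zhou (2026) showed that under averaged smoothness it is $n+n^{1/2}/\epsilon^2$ when $n\gtrsim1/\epsilon$ and $n^{3/4}/\epsilon^{1.75}$ when $n\lesssim1/\epsilon$, up to logarithms. The lower bounds build on D. Zhou (2026), Zhang et al. (2026) and Peng et al. (2026). The upper bounds come from two different algorithms, PathVR and a version of FastCubic. Both use Hessian-vector products and search for negative curvature. The guarantees of the simple methods fall short of the optimum whenever $n$ is far from $1/\epsilon$.

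We show that one simple algorithm attains the optimum in both regimes (Table 1). To our knowledge, it is the first to do so without a negative curvature search. Its second version also appears to be the first to attain this rate from gradients alone when the $f_i$ need not be twice differentiable.

| Algorithm | Oracle calls (additive $n$ omitted) | No curvature search |
|---|---|---|
| Neon2 + FastCubic/CDHS (Allen-Zhu and Li, 2018) | $\widetilde O(n/\epsilon^{1.5}+n^{3/4}/\epsilon^{1.75})$ | × |
| SPIDER-SFO$^+$ (Fang et al., 2018), PathVR (Q. Zhou, 2026) | $\widetilde O(n^{1/2}/\epsilon^2+1/\epsilon^{2.5})$ | × |
| Stabilized SVRG (Ge et al., 2019) | $\widetilde O(n^{2/3}/\epsilon^2+n/\epsilon^{1.5})$ | ✓ |
| SSRGD (Li, 2019) | $\widetilde O(n^{1/2}/\epsilon^2+n/\epsilon^{1.5})$ | ✓ |
| **This paper** | $\widetilde O(\min\{n^{1/2}/\epsilon^2,\ n^{3/4}/\epsilon^{1.75}\})$ | ✓ |
| Lower bound (Q. Zhou, 2026) | $\Omega(\min\{n^{1/2}/\epsilon^2,\ n^{3/4}/\epsilon^{1.75}\})$ | |

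*Table 1: Finding an $\epsilon$-second-order stationary point of a finite sum.*

For $n=1$, our algorithm is Nesterov's method with clipped momentum and noisy gradients, and it takes $\widetilde O(\epsilon^{-1.75})$ steps. Earlier momentum methods with this second-order guarantee use a negative curvature exploitation step (Jin, Netrapalli and Jordan, 2018) or restarts (Li and Lin, 2022). Without these devices, the rate was known for first-order points, through the heavy-ball differential equation (Okamura et al., 2024) and a continuized method (Hermant et al., 2026).

We use several existing ideas.

- The recursive estimator comes from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018).
- The update is a form of quasi-hyperbolic momentum (Ma and Yarats, 2019). Its energy function is related to that of Hessian-driven damping (Alvarez et al., 2002).
- Katyusha X (Allen-Zhu, 2018) obtains the factor $n^{3/4}$ for convex $f$ by keeping the momentum step out of the variance.
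- Averaging the iterates and using the trapezoid rule follow Li and Lin (2022) and Marumo and Takeda (2024).
- Coupling two runs near a saddle point follows Jin et al. (2017) and Ge et al. (2019).

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\mathbb E_i$ for the average over $i\in[n]$. The map $\mathrm{clip}_r$ is the projection onto the ball of radius $r$ around the origin. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. The notation $\widetilde O$ hides powers of $\log(2ndL/\sqrt{\rho\epsilon})$.

### 2.2 Finite-Sum Objective and Stationary Points

Let $f=\frac1n\sum_{i=1}^nf_i$ on $\mathbb R^d$, with $f(x_0)-\inf f\le\Delta$.

**Assumption 1 (averaged smoothness).** For all $x,x'$, we have $\mathbb E_i\|\nabla f_i(x)-\nabla f_i(x')\|^2\le L^2\|x-x'\|^2$.

**Assumption 2.** For all $x,x'$, we have $\|\nabla^2f(x)-\nabla^2f(x')\|\le\rho\|x-x'\|$.

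Only Theorem 1 uses the next assumption. It holds if every $f_i$ has a $\rho'$-Lipschitz Hessian.

**Assumption 3.** For all $x,x',y$, we have $\mathbb E_i\|(\nabla^2f_i(x)-\nabla^2f_i(x'))y\|^2\le\rho'^2\|x-x'\|^2\|y\|^2$.

**Definition 1.** Put $\gamma=\sqrt{\rho\epsilon}$. A point $x$ is an *$\epsilon$-second-order stationary point* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(x))\ge-\gamma$.

Throughout, we work in the usual range $\epsilon\le L^2/\rho$ and $\epsilon^{1.5}\le\sqrt\rho\,\Delta$.

### 2.3 Recursive Gradient Algorithm

SRG divides time into **epochs** of $m$ steps. It computes a full gradient at the start of each epoch. At the other steps it draws a minibatch $I$ and sets

$$v_t=v_{t-1}+\frac1{|I|}\sum_{i\in I}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-1})\big).$$

All minibatches in this paper are sampled uniformly with replacement.

The variance added in a step is proportional to $\|x_t-x_{t-1}\|^2$. Momentum makes the steps long, so it also makes this estimator inaccurate.

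## 3 Our Algorithms: Momentum SRG and Stretched Momentum SRG

### 3.1 Momentum SRG

The momentum vector changes little within an epoch. We therefore measure its effect on the gradient once, at the start of the epoch, and use samples only for the rest of each step. Define

$$G_i(x,y)=\nabla f_i(x)-\nabla f_i(x-y).$$

> **Algorithm 1: Momentum SRG**
>
> Set $p_0=0$. For $t=0,1,\dots,K\tau-1$:
>
> 1. Draw $\xi_t\sim\mathcal N(0,\sigma^2I/d)$.
> 2. If $m$ divides $t$, set
> $$\tilde p=p_t,\qquad q=\nabla f(x_t+\tilde p)-\nabla f(x_t),\qquad v_t=\nabla f(x_t)+\xi_t.$$
> 3. Otherwise, draw a minibatch $I$ of size $m$ and set
> $$v_t=v_{t-1}+q+\frac1m\sum_{i\in I}G_i(x_t,\ x_t-x_{t-1}-\tilde p)+\xi_t.$$
> 4. Set
> $$p_{t+1}=\mathrm{clip}_r\big((1-\theta)(p_t-a\eta v_t)\big),\qquad x_{t+1}=x_t-\eta v_t+p_{t+1}.$$
>
> Draw $J$ uniformly from $\{0,\dots,K-1\}$. Output $\bar x=\sum_{j=0}^{\tau-1}w_jx_{J\tau+j}$, where the weights $w_j\propto\min\{j+1,\tau-j\}$ sum to one.

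We call each interval $[k\tau,(k+1)\tau)$ a **window**. Algorithm 1 uses windows only to form its output.

**Parameters.** Let $c$ be a small absolute constant, and let $C_0$ be a large one, chosen after $c$. Let $m$ be the power of two in $[\sqrt n,2\sqrt n)$. Set

$$\ell=C_0\log\frac{2ndL}{\gamma},\qquad \omega=\frac c{\ell^2},\qquad \eta=\frac\omega L,\qquad \theta=\sqrt{\frac{\eta\gamma}m},\qquad \mu_0=\max\{\theta,\eta\gamma\},$$

$$R=\omega\sqrt{\frac\epsilon\rho},\qquad r=\frac Rm,\qquad \sigma=\frac{\omega^2\epsilon}{\sqrt m},\qquad \mathscr E=\frac{\gamma R^2}{16\ell},\qquad K=\Big\lceil\frac{\Delta}{\omega\mathscr E}\Big\rceil .$$

Let $\tau$ be the power of two in $[\ell/\mu_0,2\ell/\mu_0)$. Set $a=1/m$ if $\eta\gamma m\le1$, and $a=0$ otherwise. In the second case $p_t\equiv0$, and Algorithm 1 is SRG with noise.

**Theorem 1.** *Suppose Assumptions 1–3 hold and $\rho'\sqrt{\epsilon/\rho}\le L$. With probability at least $0.9$, Algorithm 1 outputs an $\epsilon$-second-order stationary point. The number of stochastic gradients is*

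$$\widetilde O\Big(n+\min\Big\{\frac{n^{1/2}L\Delta}{\epsilon^2},\ \frac{n^{3/4}L^{1/2}\rho^{1/4}\Delta}{\epsilon^{1.75}}\Big\}\Big).\tag{1}$$

The condition on $\rho'$ holds for every fixed problem once $\epsilon$ is small enough.

### 3.2 Stretched Momentum SRG

The individual Hessians matter in Theorem 1 because a difference of $\nabla f_i$ over a very short segment can change quickly with the location of the segment. We remove this effect by stretching short segments to length $R$.

> **Algorithm 2: Stretched Momentum SRG**
>
> Run Algorithm 1 with two changes.
>
> 1. Use $G_i(x,y)=\big(\nabla f_i(x)-\nabla f_i(x-\kappa y)\big)/\kappa$, where $\kappa=\max\{1,R/\|y\|\}$, and $G_i(x,0)=0$.
> 2. If $\tau$ divides $t$ but $m$ does not, replace Step 3 as follows. Draw a minibatch $I$ of size $m\tau$ and set
> $$v_t=v_{t-\tau}+\frac1{m\tau}\sum_{i\in I}\big(\nabla f_i(x_t)-\nabla f_i(x_{t-\tau})\big)+\xi_t.$$

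Stretching introduces a bias that depends only on $\rho$. The second change clears this bias once per window. It has an effect only when $\tau<m$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. With probability at least $0.9$, Algorithm 2 outputs an $\epsilon$-second-order stationary point. The number of stochastic gradients is bounded by (1).*

For this function class, Q. Zhou (2026, Theorems 4 and 5) proves the following lower bounds in sufficiently large dimension. They apply to all randomized algorithms that succeed with probability $2/3$, even with access to function values and Hessian-vector products. The constants $c',C'$ are absolute.

- If $\epsilon\le c'L^2/(n\rho)$ and $\sqrt\rho\,\Delta\ge C'\epsilon^{1.5}$, then $\Omega(n^{3/4}L^{1/2}\rho^{1/4}\Delta/\epsilon^{1.75})$ calls are needed.
- If $n\ge C'$, $L^2/(n\rho)\le\epsilon\le L^2/\rho$ and $\epsilon^2\le c'L\Delta$, then $\Omega(n+n^{1/2}L\Delta/\epsilon^2)$ calls are needed.

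Thus Theorem 2 is optimal up to logarithmic factors in both regimes. If only a small gradient is required, these factors disappear.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and take $\ell=10$ and $\sigma=0$. With probability at least $0.9$, Algorithm 1 outputs a point with $\|\nabla f(\bar x)\|\le\epsilon$. The bound (1) holds with $O$ in place of $\widetilde O$.*

## 4 Overview of Proof Techniques

The proof tracks the energy lost in each step,

$$D_t=\eta\|v_t\|^2+\frac{\theta}{a\eta}\|p_t\|^2.$$

We write $D(\mathcal I)=\sum_{t\in\mathcal I}D_t$, $T=K\tau$ and $D=D([0,T))$. When $a=0$, all terms containing the momentum are omitted, here and below.

A window $\mathcal I$ is **quiet** if $D(\mathcal I)\le\mathscr E$. We show that almost all windows are quiet, that the averaged point of a quiet window usually has a small gradient, and that a window starting at negative curvature is often not quiet.

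A **block** is a nonempty intersection of an epoch and a window. Its length is $m'=\min\{m,\tau\}$. We write $s(t)$ for the first step of the block containing $t$. The parameters satisfy

$$\rho R=\omega\gamma,\qquad\gamma R=\omega\epsilon,\qquad\theta\le\sqrt\omega .$$

If $a>0$, then blocks are epochs, $\mu_0=\theta\le a$, and $\theta^2=a\eta\gamma$. If $a=0$, then $\mu_0=\eta\gamma$.

Lemmas 1–3 hold for both algorithms under Assumptions 1 and 2, for any $\ell\ge10$ and $\sigma\ge0$.

### 4.1 Exploiting Large Gradients

The error of the estimator is controlled by the energy loss.

**Lemma 1.** *We can write $v_t-\nabla f(x_t)=M_t+B_t$, where $M_t$ has mean zero given everything before its epoch, and*

$$\eta\sum_{t<T}\mathbb E\|M_t\|^2\le6\omega^2\,\mathbb ED+\eta m\sigma^2T .$$

*For $t$ in a block $\mathcal I$, we have $\|B_t\|^2\lesssim\omega^2m'\mu_0\gamma\,D(\mathcal I)$.*

The total loss is bounded even though the momentum is never reset.

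**Lemma 2.** *We have $\mathbb ED\lesssim\Delta+\eta m\sigma^2T$.*

The energy argument needs clipping. To see why, take $n=a=1$, $\sigma=0$ and $f(x)=-(2\pi\theta/\eta)\sin x$. Without clipping, $x_t=2\pi t$ and $p_t=2\pi(1-\theta)$ form a trajectory. It moves forever at constant speed on a bounded function.

**Lemma 3.** *Suppose the window starting at $t_0$ is quiet. Then its path has length at most $R$, and clipping is inactive throughout it. Its averaged point satisfies*

$$\|\nabla f(\bar x)\|\le C\omega\epsilon+\Big\|\sum_jw_jM_{t_0+j}\Big\|.$$

These lemmas are proved in Appendix B.

### 4.2 Exploiting Negative Curvature

**Lemma 4.** *In the setting of Theorem 1 or Theorem 2, condition on everything before the first step $t_0$ of a window. If $\lambda_{\min}(\nabla^2f(x_{t_0}))\le-\gamma/2$, then the window is quiet with probability at most $0.6$.*

We compare two runs whose perturbations $\xi_{t_0}$ are mirror images along the most negative eigenvector. While both runs are quiet, their difference follows an unstable linear recursion with error terms. The sampling errors can excite oscillations in directions of positive curvature, so bounding them one step at a time loses too much. We instead control them with a second energy function and use cancellation between epochs. The proof is in Appendix C.

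### 4.3 Proof of Main Theorems

Since $\eta\tau\le2\ell/\gamma$ and $\mathscr E=\omega^2\epsilon^2/(16\ell\gamma)$, we have $\eta m\sigma^2\tau\lesssim\omega\mathscr E$. Lemma 2 then gives $\mathbb ED/K\lesssim\omega\mathscr E$. By Markov's inequality, the output window fails to be quiet with probability $O(\omega)$.

By Lemma 4, the probability that this window starts at a point with $\lambda_{\min}\le-\gamma/2$ is at most $2.5$ times the probability that it is not quiet. So this probability is also $O(\omega)$.

The errors $M_t$ from different epochs are orthogonal in $L^2$. Apply Cauchy–Schwarz within each block, and use $w_j\le2/\tau$ and Lemma 1. This gives

$$\mathbb E\Big\|\sum_jw_jM_{J\tau+j}\Big\|^2\le\frac{4m'}{K\tau^2}\sum_{t<T}\mathbb E\|M_t\|^2\lesssim\frac{m'}{\eta\tau^2}\,\omega\mathscr E\le\gamma\omega\mathscr E\le\omega\epsilon^2 .$$

The bound $m'/(\eta\tau^2)\le\gamma$ follows from $\tau\ge1/\theta$ when $a>0$, and from $m'\le\tau$ and $\tau\ge1/(\eta\gamma)$ when $a=0$. Hence the weighted error exceeds $\epsilon/2$ with probability $O(\omega)$.

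For small $c$, none of these three events occurs with probability at least $0.9$. In that case Lemma 3 gives

$$\|\nabla f(\bar x)\|\le\epsilon,\qquad\lambda_{\min}(\nabla^2f(\bar x))\ge-\gamma/2-\rho R\ge-\gamma .$$

Both algorithms use $O(n+mK\tau)$ stochastic gradients, where

$$K=\widetilde O\Big(\frac{\sqrt\rho\,\Delta}{\epsilon^{1.5}}\Big),\qquad m\tau=\widetilde O\Big(\min\Big\{\frac{n^{1/2}L}\gamma,\ n^{3/4}\sqrt{\frac L\gamma}\Big\}\Big).$$

This proves Theorems 1 and 2. The hidden factors are powers of $\ell$, and the gradient bound did not use Lemma 4. This also proves Theorem 3. ∎

## 5 Conclusion

Under averaged smoothness, a simple algorithm finds second-order stationary points at the optimal rate, up to logarithms. It consists of a recursive gradient estimate, clipped momentum, noise and averaging.

Our parameters depend on $L$, $\rho$ and $\Delta$, and the logarithmic factors are large. The lower bound we cite for small $\epsilon$ concerns averaged smoothness. In that regime we do not claim optimality for the smaller class in which every $f_i$ is $L$-smooth. We also do not know whether Algorithm 1 needs its condition on $\rho'$.

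## A Basic Properties of Our Algorithms

Define

$$U_t=\eta\|v_t\|+\|p_t\|,\qquad y_t=p_{t+1}-p_{s(t)}-\eta v_t=x_{t+1}-x_t-p_{s(t)} .$$

Then $\|p_{t+1}\|\le U_t$ and $\|x_{t+1}-x_t\|\le2U_t$. Clipping is nonexpansive and fixes $p_t$, so

$$\|p_{t+1}-p_t\|\le\theta\|p_t\|+a\eta\|v_t\|.\tag{2}$$

**Lemma 5.** *Any sequences satisfying (2) obey*

$$U_t^2\le2\mu_0D_t/\gamma,\qquad\|p_{t+1}-p_t\|^2\le2a^2\eta D_t .$$

*Let $W_t\ge0$ be nonincreasing. On any interval that starts at the beginning of a block,*

$$\sum_tW_t\|p_{t+1}-p_{s(t)}\|^2\le2\eta\sum_tW_tD_t,\qquad\sum_tW_t\|y_t\|^2\le6\eta\sum_tW_tD_t .$$

*Proof.* The first bound holds because $\eta$ and $a\eta/\theta$ are at most $\mu_0/\gamma$. The second follows from (2) and $\theta\le a$. By Cauchy–Schwarz,

$$\|p_{t+1}-p_{s(t)}\|^2\le2a\eta\sum_{j=s(t)}^tD_j .$$

Each $D_j$ appears for at most $m$ values of $t\ge j$, which gives the third bound. The fourth follows from the third and the definition of $y_t$. ∎

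Let $\delta(x,y)=\mathbb E_iG_i(x,y)-\nabla f(x)+\nabla f(x-y)$. This bias is zero for Algorithm 1.

**Lemma 6.** *For both algorithms, $\mathbb E_i\|G_i(x,y)\|^2\le L^2\|y\|^2$ and $\|\delta(x,y)\|\le2\rho R\|y\|$. Moreover,*

$$\|\delta(x,y)-\delta(x',y')\|\le4\rho R\|y-y'\|+2\rho\|y\|\|x-x'\|.\tag{3}$$

*In the setting of Theorem 1 or Theorem 2,*

$$\big(\mathbb E_i\|G_i(x,y)-G_i(x',y')\|^2\big)^{1/2}\le3L\|y-y'\|+\frac{2L}R\|y\|\|x-x'\|.\tag{4}$$

*Proof.* The first bound is immediate from Assumption 1. For Algorithm 1, integrating Assumption 3 along a segment shows that the left side of (4) is at most $L\|y-y'\|+\rho'\|y\|\|x-x'\|$. This suffices because $\rho'\le L/R$.

For Algorithm 2, let $\varphi$ be a map into a normed space that vanishes at $0$ and is $\Lambda$-Lipschitz on the ball of radius $R$. Put $\varphi^\sharp(y)=(\|y\|/R)\,\varphi(Ry/\|y\|)$. Since

$$\|y'\|\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|\le2\|y-y'\|,$$

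the map $\varphi^\sharp$ is $3\Lambda$-Lipschitz on this ball. It has norm at most $\Lambda\|y\|$ and agrees with $\varphi$ on the boundary.

Apply this to $\varphi(y)=(\nabla f_i(x)-\nabla f_i(x-y))_i$ with the root-mean-square norm and $\Lambda=L$. This gives the dependence on $y$ in (4). Changing $x$ contributes at most $2L\|x-x'\|/\kappa$, and $1/\kappa\le\|y\|/R$.

Next take $\varphi(y)=\nabla f(x)-\nabla f(x-y)-\nabla^2f(x)y$, with $\Lambda=\rho R$. Then $\delta=\varphi^\sharp-\varphi$ inside the ball, and $\delta=0$ outside it. This gives the bound on $\|\delta\|$ and the dependence on $y$ in (3). Finally, both $\mathbb E_iG_i(x,y)$ and $\nabla f(x)-\nabla f(x-y)$ are $\rho\|y\|$-Lipschitz in $x$. ∎

## B Proofs of Exploiting Large Gradients

Write $g_t=\nabla f(x_t)$ and $e_t=v_t-g_t$.

**Proof of Lemma 1.** Define

$$\Psi(x,z,p)=\nabla f(x+p)-\nabla f(x)-\nabla f(z+p)+\nabla f(z),$$

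so that $\|\Psi(x,z,p)\|\le\rho\|p\|\|x-z\|$. Let $\zeta_t$ be $\xi_t$ plus the centered sampling error of step $t$. For $s=s(t)$, Step 3 gives

$$e_t=e_{t-1}+\Psi(x_s,x_{t-1},p_s)+\delta(x_t,y_{t-1})+\zeta_t .$$

We therefore set

$$B_t=\sum_{j=s}^{t-1}\big[\Psi(x_s,x_j,p_s)+\delta(x_{j+1},y_j)\big],\qquad M_t=e_t-B_t.\tag{5}$$

At the start of an epoch, $M_t=\xi_t$. After Step 3, $M_t=M_{t-1}+\zeta_t$, and the sampling variance is at most $L^2\|y_{t-1}\|^2/m$. This also holds across window boundaries in Algorithm 1, because $\tau<m$ implies $a=0$ and hence $B\equiv0$.

After the extra update of Algorithm 2, $M_t=M_{t-\tau}+\zeta_t$. Here $p\equiv0$, so the sampling variance is at most

$$\frac{L^2\|x_t-x_{t-\tau}\|^2}{m\tau}\le\frac{L^2}m\sum_{j=t-\tau}^{t-1}\|y_j\|^2 .$$

In all cases $M_t$ is a sum of martingale differences from its own epoch, and

$$\mathbb E\|M_t\|^2\le m\sigma^2+\frac{L^2}m\sum_j\mathbb E\|y_j\|^2,$$

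where $j$ ranges over the earlier steps of that epoch. Summing over $t$ and using Lemma 5 proves the bound on $M_t$.

For $t$ in a block $\mathcal I$, Lemmas 5 and 6 and the identity $mr=R$ give

$$\|B_t\|\le2\rho R\sum_{j\in\mathcal I}(U_j+\|y_j\|)\lesssim\omega\gamma\sqrt{m'\mu_0D(\mathcal I)/\gamma}.\qquad∎$$

**Proof of Lemma 2.** Let $k_t=\nabla f(x_t-p_t)$ and $h_t=g_t-k_t$. We use the energy

$$\Phi_t=\Big[f(x_t)-\frac12\langle g_t,p_t\rangle\Big]+\frac{\|p_t\|^2}{2a\eta}+\frac\eta4\langle g_t,k_t\rangle .$$

By smoothness, the bracket is at least $f(x_t-p_t/2)-L\|p_t\|^2/8$. Also, $\langle g_t,k_t\rangle\ge(\|g_t\|^2-L^2\|p_t\|^2)/2$ and $\|g_0\|^2\le2L\Delta$. Therefore

$$\Phi_t\ge\inf f+\frac\eta8\|g_t\|^2,\qquad\Phi_0\le\inf f+2\Delta.\tag{6}$$

We bound the change in each of the three terms of $\Phi_t$. Put $N_t=D_t+\eta\|g_t\|^2+\eta\|g_{t+1}\|^2$. Lemma 5 gives $\rho rU_t^2\le2\omega D_t$.

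*The first term.* Let $z=x_t-\eta v_t$, so that $k_{t+1}=\nabla f(z)$. Use smoothness from $x_t$ to $z$. From $z$ to $x_{t+1}$ use the trapezoid rule, whose error is at most $\rho\|p_{t+1}\|^3\le\rho rU_t^2$. This gives

$$f(x_{t+1})-f(x_t)\le-\eta\langle g_t,v_t\rangle+\frac12\langle k_{t+1}+g_{t+1},p_{t+1}\rangle+C\omega D_t .$$

The average Hessians on these two segments differ by at most $2\rho U_t$. Since they are symmetric,

$$\langle k_{t+1}-g_t,p_{t+1}\rangle\le-\eta\langle v_t,h_{t+1}\rangle+2\rho rU_t^2 .$$

So the bracket increases by at most

$$-\eta\langle g_t,v_t\rangle+\frac12\langle g_t,p_t+p_{t+1}\rangle-\frac\eta2\langle v_t,h_{t+1}\rangle+C\omega D_t.\tag{7}$$

*The second term.* The update reads $a\eta v_t=p_t-(1+\nu)p_{t+1}$ for some $\nu\ge\nu_0:=\theta/(1-\theta)$. Hence this term changes by

$$-\frac12\langle v_t,p_t+p_{t+1}\rangle-\frac\nu{2a\eta}\langle p_{t+1},p_t+p_{t+1}\rangle .$$

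If $\nu>\nu_0$, then $\|p_{t+1}\|=r\ge\|p_t\|$, and the last inner product is nonnegative. We may therefore replace $\nu$ by $\nu_0$ in an upper bound. By (2),

$$\langle p_{t+1},p_t+p_{t+1}\rangle\ge\frac12\|p_t\|^2-\frac12\|p_{t+1}-p_t\|^2\ge\frac14\|p_t\|^2-a^2\eta^2\|v_t\|^2 .$$

Thus the second term increases by at most

$$-\frac12\langle v_t,p_t+p_{t+1}\rangle-\frac\theta{8a\eta}\|p_t\|^2+\theta D_t.\tag{8}$$

*The third term.* We have the identity

$$\langle g_{t+1},k_{t+1}\rangle-\langle g_t,k_t\rangle=\langle g_t,h_{t+1}+h_t\rangle+\langle g_t+g_{t+1},k_{t+1}-g_t\rangle .$$

Here $\|k_{t+1}-g_t\|\le\omega\|v_t\|$ and $\|h_{t+1}-h_t\|\le L\|p_{t+1}-p_t\|+2\rho rU_t$. By Lemma 5, the third term increases by at most

$$\frac\eta2\langle g_t,h_{t+1}\rangle+C\omega N_t.\tag{9}$$

*Summation.* Add (7)–(9), and use $\|h_{t+1}\|\le\|g_t\|+\|g_{t+1}\|+\omega\|v_t\|$. We obtain

$$\Phi_{t+1}-\Phi_t\le-\frac{D_t}8-\frac12\langle e_t,p_t+p_{t+1}\rangle+C\sqrt\omega\,N_t+C\sqrt{\eta\|e_t\|^2N_t}.\tag{10}$$

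Put $X=\mathbb E[D+\eta\|g_T\|^2]$ and $X_0=\eta m\sigma^2T$. The quantity $X$ is finite because the updates have linear growth. Both $m'\mu_0$ and $m'\eta\gamma$ are at most $2\ell$, and $\omega^2\ell^2\le\omega$. Lemma 1 therefore gives

$$\eta\sum_t\mathbb E\|e_t\|^2\lesssim\omega X+X_0,\qquad\sum_t\mathbb EN_t\lesssim X+X_0 .$$

The inner product in (10) is present only when $a>0$. In that case $m'\mu_0\le1$, and Lemmas 1 and 5 give $\sum_t\|B_t\|U_t\lesssim\omega D$. Also, $\mathbb E\langle M_t,p_{s(t)}\rangle=0$. Subtracting $2p_{s(t)}$ and applying Cauchy–Schwarz with Lemma 5 yields

$$\Big|\sum_t\mathbb E\langle M_t,p_t+p_{t+1}\rangle\Big|\lesssim\sqrt{(\omega X+X_0)X}.$$

Now sum (10) and use (6). The result is

$$X\lesssim\Delta+\sqrt\omega X+X_0+\sqrt{X_0X}.$$

For small $c$, this gives $X\lesssim\Delta+X_0$. ∎

**Proof of Lemma 3.** Renumber the steps so that $t_0=0$. By Lemma 5,

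$$\sum_{t<\tau}U_t\le\sqrt{2\tau\mu_0\mathscr E/\gamma}\le R/2.\tag{11}$$

So the path has length at most $R$.

Suppose $a>0$. Compare $p_{t+1}$ with each $p_j$ in the epoch containing $t$, and sum over $j$. This gives

$$m\|p_{t+1}\|\le\sum_j\|p_j\|+m\sum_j\|p_{j+1}-p_j\|\le\frac R2+\sqrt{2m\eta\mathscr E}<R,$$

where we used $m\eta\le1/\gamma$. Thus clipping is inactive, and $a\eta v_t=p_t-p_{t+1}-\nu_0p_{t+1}$.

The weights, extended by zero, satisfy $w_t\le2/\tau$ and $|w_t-w_{t-1}|\le4/\tau^2$. Summation by parts gives

$$\Big\|\sum_tw_tv_t\Big\|\lesssim\frac{\tau^{-2}+\theta/\tau}{a\eta}\sum_{t\le\tau}\|p_t\|\lesssim\frac{\theta^2R}{a\eta}=\omega\epsilon .$$

If $a=0$, then (11) directly gives $\|\sum_tw_tv_t\|\le R/(\eta\tau)\le\omega\epsilon$.

Lemma 1 gives $\|B_t\|\lesssim\omega\sqrt{\ell\gamma\mathscr E}\le\omega\epsilon$. Taylor expansion around $\bar x$ gives $\|\nabla f(\bar x)-\sum_tw_tg_t\|\le\rho R^2/2\le\omega\epsilon$. The lemma follows from $g_t=v_t-M_t-B_t$. ∎

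## C Proofs of Exploiting Negative Curvature

Renumber the steps so that the window starts at $0$. Let $H=\nabla^2f(x_0)$, and let $u$ be a unit eigenvector for its smallest eigenvalue $-\Gamma\le-\gamma/2$. Write $H_+$ for the positive part of $H$.

### C.1 The Linear Recursion

Consider the following recursion with input $\iota_t$:

$$\hat v_t=H\hat x_t+\iota_t,\qquad\hat p_{t+1}=(1-\theta)(\hat p_t-a\eta\hat v_t),\qquad\hat x_{t+1}=\hat x_t-\eta\hat v_t+\hat p_{t+1}.\tag{12}$$

Put $\beta=1-\theta$ and $\alpha=\sqrt{a\eta\Gamma}$. Along $u$, in the coordinates $(\hat x,\hat p/\alpha)$, the recursion without input has the symmetric matrix

$$\mathbf A=\begin{pmatrix}1+(1+\beta a)\eta\Gamma&\beta\alpha\\ \beta\alpha&\beta\end{pmatrix}.$$

When $a=0$, we keep only the first coordinate.

Let $1+\mu$ be the largest eigenvalue of $\mathbf A$. The first diagonal entry and the row sums give $\eta\Gamma\le\mu\le2\eta\Gamma+\alpha$. If $a>0$, the characteristic equation gives $\mu(\mu+\theta)\ge\alpha^2/4$, and we have $\theta\le\sqrt2\,\alpha$. Hence

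$$\max\{\eta\Gamma,\ \alpha/7,\ \mu_0/10\}\le\mu\le2\eta\Gamma+\alpha\le1.\tag{13}$$

Let $m_*=\min\{m,1/\mu\}$. We have $\alpha^2m=\eta\Gamma$ when $a>0$, and $\eta\Gamma m>1/2$ when $a=0$. In both cases (13) implies

$$\mu^2m_*\asymp\eta\Gamma.\tag{14}$$

Let $\phi$ be the nonnegative unit eigenvector of $\mathbf A$ for $1+\mu$. Its first entry satisfies $\phi_1\ge1/\sqrt2$. Define

$$\pi_t=\phi_1\langle\hat x_t,u\rangle+\phi_2\langle\hat p_t,u\rangle/\alpha .$$

The input enters through $-1/\Gamma$ times the first column of $\mathbf A-I$. Therefore

$$\pi_{t+1}=(1+\mu)\pi_t-\frac{\phi_1\mu}\Gamma\langle\iota_t,u\rangle.\tag{15}$$

The next lemma shows that no other direction grows faster than $\pi_t$.

**Lemma 7.** *There are a quadratic form $V(\hat x,\hat p)\ge\|\hat x\|^2+\|\hat p\|^2/\alpha^2$ and a matrix $P$ with $\|P\|\lesssim1/\Gamma$, depending only on $H$ and the parameters, such that $V_t=V(\hat x_t,\hat p_t)$ satisfies*

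$$V_{t+1}\le(1+\mu)^2V_t-\frac\eta\Gamma\|H_+\hat x_t\|^2+\langle\iota_t,P\hat p_t\rangle+C\eta\|\iota_t\|\|\hat x_t\|+\frac{C\eta}\Gamma\|\iota_t\|^2 .$$

*Proof.* It suffices to treat one eigendirection, with eigenvalue $\lambda$ and scalar state $(x,p)$. A superscript $+$ denotes the next state when the input is zero.

If $\lambda\le0$, take $V=x^2+p^2/\alpha^2$. In the coordinates $(x,p/\alpha)$, the transition matrix is nonnegative and entrywise at most $\mathbf A$. Thus $V^+\le(1+\mu)^2V$.

If $\lambda>0$, take

$$V=x^2+\frac{100E}\Gamma,\qquad E=\lambda(x-p)^2+\frac{p^2}{a\eta}.$$

Expanding the squares gives

$$E^+\le\lambda(x-\eta\lambda x)^2+\frac{(p-a\eta\lambda x)^2}{a\eta}\le E-(2-\omega-a)\eta\lambda^2x^2 .$$

Also $|x^+|\le|x|+|p|$. By (13),

$$(x^+)^2\le(1+\mu)x^2+2p^2/\mu\le(1+\mu)x^2+100\mu E/\Gamma .$$

Hence $V^+\le(1+\mu)V-50\eta\lambda^2x^2/\Gamma$.

An input $\iota$ shifts $(x^+,\ x^+-p^+,\ p^+)$ by $-\eta\iota\,(1+\beta a,\ 1,\ \beta a)$. In both cases this changes $V^+$ by

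$$P_\lambda\iota p+O\Big(\eta|\iota x|+\frac\eta\Gamma\lambda_+|\iota x|+\frac\eta\Gamma\iota^2\Big),$$

where $|P_\lambda|\lesssim1/\Gamma$ and $\lambda_+=\max\{\lambda,0\}$. Apply Young's inequality to the term with $\lambda_+$, and sum over the eigendirections. ∎

### C.2 Proof of Lemma 4

**The coupling.** Make a second run, marked by primes, with $\xi_0'=\xi_0-\psi u$, where $\psi=2\langle\xi_0,u\rangle$. All other random choices are shared. The two runs have the same law. We condition on the randomness of step $0$, and assume $\psi\ne0$.

Let $\tau'=\min\{\tau,\lceil\ell/\mu\rceil\}$. By (13), we have $\ell/10\le\mu\tau'\le2\ell$. Sums over $t$ below run over $t<\tau'$.

Let $\chi_t=1$ if, in both runs, clipping was inactive before step $t$ and $\sum_{j<t}D_j\le\mathscr E$. Otherwise let $\chi_t=0$. This indicator is determined before step $t$. If $\chi_t=1$, then both paths up to time $t$ have length at most $R$, as in (11). By Lemma 3, $\chi_{\tau'}=1$ whenever both runs are quiet.

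Define

$$\hat\zeta_t=\chi_t(\zeta_t-\zeta_t'),\qquad\hat M_t=\sum_{j=s(t)}^t\hat\zeta_j,\qquad b_t=\chi_t\big[g_t-g_t'-H(x_t-x_t')+B_t-B_t'\big].$$

Then $\hat\zeta_0=\psi u$. The later $\hat\zeta_t$ are martingale differences, and they vanish at the start of each epoch.

Run (12) from $\hat x_0=\hat p_0=0$ with $\iota_t=b_t+\hat M_t$. While $\chi_t=1$, the hatted variables equal the differences between the two runs. Define $\hat D_t$ and $\hat y_t$ from the hatted variables by the formulas for $D_t$ and $y_t$. Lemma 5 applies to them.

With $W_t=(1+\mu)^{-2t}$, put

$$Z=\max_{t\le\tau'}W_tV_t+\frac\eta\Gamma\sum_tW_t\|H_+\hat x_t\|^2,$$

$$S=Z+\frac1\Gamma\sum_tW_t\hat D_t,\qquad Q=\frac\eta\Gamma\sum_tW_t\|\hat M_t\|^2 .$$

These random variables are bounded once $\psi$ is fixed.

**Bounding the bias.** We claim that

$$\|b_t\|\lesssim\omega\Gamma\sqrt{S/W_t}.\tag{16}$$

Assume $\chi_t=1$, and let $s=s(t)$. For every $j\le t$, both $\|\hat x_j\|$ and $\|\hat p_j\|/\alpha$ are at most $\sqrt{S/W_t}$. By (5), there are three contributions to $b_t$.

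1. The change in the Hessian contributes at most $\rho R\|\hat x_t\|=\omega\gamma\|\hat x_t\|$.

2. Between the two runs, $\Psi$ is $\rho r$-Lipschitz in each of its first two arguments and $\rho R$-Lipschitz in the third. These terms contribute at most $\omega\gamma(2\max_{j\le t}\|\hat x_j\|+m\|\hat p_s\|)$. When $a>0$, we have $\gamma m\alpha=\sqrt{\gamma\Gamma}\sqrt{\eta\gamma m}\lesssim\Gamma$.

3. By (3), the terms $\delta$ contribute at most
$$4\omega\gamma\sum_{j=s}^{t-1}\|\hat y_j\|+2\rho\sum_{j=s}^{t-1}\|y_j\|\|\hat x_{j+1}\| .$$
Here $\sum_j\|y_j\|\le2R$. By Cauchy–Schwarz and Lemma 5,
$$\sum_j\|\hat y_j\|\lesssim\sqrt{\eta\Gamma S}\,\sqrt{\frac1{\mu W_t}}\le\sqrt{S/W_t}.$$

This proves (16).

**Bounding the state by the noise.** We have $\hat v_t=H\hat x_t+b_t+\hat M_t$. The negative part of $H$ has norm $\Gamma$, and both $\eta\Gamma$ and $\theta$ are $O(\mu)$. Thus

$$\frac{\hat D_t}\Gamma\lesssim\mu V_t+\frac\eta\Gamma\big(\|H_+\hat x_t\|^2+\|b_t\|^2+\|\hat M_t\|^2\big).$$

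Summing with weights and using (16) gives $S\lesssim\ell Z+\omega^2\ell S+Q$. Hence

$$S\lesssim\ell Z+Q.\tag{17}$$

Next, multiply Lemma 7 by $W_{t+1}$ and sum up to an arbitrary time. By (13) and (16), the terms containing $b_t$ contribute $O(\omega\ell S)$. In the term $\langle\hat M_t,P\hat p_t\rangle$, write $\hat p_t=\hat p_{s(t)}+(\hat p_t-\hat p_{s(t)})$. Cauchy–Schwarz and Lemma 5 give

$$\eta\sum_tW_t\|\hat M_t\|\|\hat x_t\|\lesssim\sqrt{\ell QZ},\qquad\frac1\Gamma\sum_tW_t\|\hat M_t\|\|\hat p_t-\hat p_{s(t)}\|\lesssim\sqrt{QS}.$$

It follows that

$$Z\lesssim\omega\ell S+Q+\sqrt{\ell QZ}+\sqrt{QS}+\mathcal M,\tag{18}$$

where

$$\mathcal M=\max_{t\le\tau'}\Big|\sum_{j<t}W_{j+1}\langle\hat M_j,P\hat p_{s(j)}\rangle\Big| .$$

If $a=0$, then $\mathcal M=0$. Otherwise, let $X_k$ be the sum of the absolute values of the terms in epoch $k$. Since $m\alpha^2=\eta\Gamma$, Cauchy–Schwarz gives $\sum_kX_k^2\lesssim ZQ$.

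The partial sums at the ends of the epochs form a martingale. The first epoch contributes zero because $\hat p_0=0$. Every other partial sum differs from one of these by at most $\max_kX_k$.

The inequality of Davis (1970) states that real martingale differences $d_k$ satisfy $\mathbb E\max_j|\sum_{k\le j}d_k|\le C\,\mathbb E(\sum_kd_k^2)^{1/2}$. Therefore $\mathbb E\mathcal M\lesssim\sqrt{\mathbb EZ\,\mathbb EQ}$.

Substitute (17) into (18) and take expectations. Since $\omega\ell^2=c$ is small, we obtain

$$\mathbb EZ\lesssim\ell\,\mathbb EQ,\qquad\mathbb ES\lesssim\ell^2\,\mathbb EQ.\tag{19}$$

**Bounding the noise by the state.** By orthogonality, $\mathbb EQ\lesssim Q_0+Q_1$, where

$$Q_0=\frac{\eta m_*\psi^2}\Gamma,\qquad Q_1=\frac{\eta m}\Gamma\sum_{1\le t<\tau'}W_t\,\mathbb E\|\hat\zeta_t\|^2 .$$

For $t\ge1$, the bound (4) gives

$$\mathbb E\|\hat\zeta_t\|^2\lesssim\frac{L^2}m\,\mathbb E\Big[\|\hat y_{t-1}\|^2+\frac{\chi_t\|y_{t-1}\|^2\|\hat x_t\|^2}{R^2}\Big].$$

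Lemma 5 and the definition of $\chi_t$ show that $\sum_{t\ge1}\chi_t\|y_{t-1}\|^2\le6\eta\mathscr E$ on every sample path. Hence

$$Q_1\lesssim\frac{\eta L^2}\Gamma\Big(\eta\Gamma\,\mathbb ES+\frac{\eta\mathscr E}{R^2}\,\mathbb EZ\Big)\lesssim\omega^2\,\mathbb ES .$$

Combining this with (19), for small $c$, yields

$$\mathbb ES\lesssim\ell^2Q_0,\qquad Q_1\lesssim\omega^2\ell^2Q_0.\tag{20}$$

**The two runs separate.** By (15),

$$\frac{\pi_{\tau'}}{(1+\mu)^{\tau'}}=-\frac{\phi_1\mu}\Gamma\sum_t\frac{\langle b_t+\hat M_t,u\rangle}{(1+\mu)^{t+1}} .$$

We split the right side into three parts.

1. The initial term $\psi u$ stays in $\hat M_t$ for $\min\{m,\tau'\}$ steps. Its contribution is deterministic and has absolute value $Y\asymp\mu m_*|\psi|/\Gamma$. By (14), $Y\asymp\sqrt{Q_0}$.

2. By (16) and (20), the contribution of the $b_t$ has expected absolute value $O(\omega\ell\sqrt{\mathbb ES})=O(cY)$.

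3. Each later $\hat\zeta_t$ has coefficient $O(\mu m_*\sqrt{W_t}/\Gamma)$. By orthogonality, (14) and (20), their total contribution has second moment $O(Q_1)=O(c^2Y^2)$.

For small $c$, Markov's inequality now shows that, with probability at least $0.9$,

$$|\pi_{\tau'}|\ge\frac12(1+\mu)^{\tau'}Y\gtrsim e^{\ell/20}\eta|\psi| .$$

Remove the conditioning on step $0$. With probability at least $0.9$, we have $|\psi|\ge\sigma/(5\sqrt d)$. Thus, with probability at least $0.8$,

$$|\pi_{\tau'}|\gtrsim e^{\ell/20}\eta\sigma/\sqrt d .$$

On the other hand, $\chi_{\tau'}=1$ implies $\|\hat x_{\tau'}\|\le2R$ and $\|\hat p_{\tau'}\|\le2r$. In that case $|\pi_{\tau'}|\lesssim R/\sqrt{\eta\gamma}$. The two bounds are incompatible when

$$e^{\ell/20}\ge C\sqrt{md}\,(L/\gamma)^{3/2}\omega^{-5/2},$$

which holds for large $C_0$.

So both runs are quiet with probability at most $0.2$. They have the same law, and therefore each is quiet with probability at most $(1+0.2)/2=0.6$. ∎
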